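\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\def\dto{\stackrel{d}{\longrightarrow}}
\def\ep{\varepsilon}
\def\sumn{\sum_{i=1}^{n}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{When is the Bootstrapped Student $t$-statistic Asymptotically Normal, Given the Weights?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X,X_1,X_2,\ldots$ be non-degenerate i.i.d. random variables, and let $T^*_{m_n}$ be the bootstrapped $t$-statistic formed with arbitrary non-negative weights that are independent of the data. For $EX^2<\infty$, Cs\"org\H{o}, Martsynyuk and Nasari showed that maximal negligibility of the weights is equivalent to asymptotic normality of $T^*_{m_n}$, given the weights, together with negligibility of its summands. We characterize the asymptotic normality alone, with no moment assumption. For non-normal data it has three sources: a Lindeberg condition, weights whose empirical distribution is asymptotically normal, and weights whose standardized absolute values are asymptotically half-normal when $X$ has balanced tails. The resulting explicit criterion is always sufficient. It is necessary whenever the tails of $X$ are balanced, or one tail eventually dominates the other, or the weights stay away from normality. In the remaining cases it is necessary outside a set of sample sizes of density zero, and an example shows that this set cannot be removed. For Efron's scheme we obtain an almost sure conditional central limit theorem, under a necessary and sufficient condition, for every $X$ and every re-sampling size $m_n\to\infty$. We also treat the statistic that is studentized by the bootstrap sample variance. These results settle two problems left open by the above authors.
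\end{abstract}

\noindent
Keywords: Conditional Central Limit Theorems, Domain of Attraction of the Normal Law, Self-normalized Sums, Weighted Bootstrap.

\section{Introduction to the problem and the approach}\label{s1}

The purpose of this paper is to find out for which data distributions and which bootstrap weights the bootstrapped Student statistic satisfies the central limit theorem (CLT) when one conditions on the weights. The data need not have moments or belong to a domain of attraction, and the weights need not be exchangeable.

Let $X,X_1,X_2,\ldots$ be i.i.d. non-degenerate real random variables. Let $(v_1^{(n)},\ldots,v_n^{(n)})$, $n\ge2$, be vectors of non-negative random weights, independent of the data, with $m_n=\sumn v_i^{(n)}>0$. Write $\bar X_n$ for the sample mean, $S_n^2=\sumn(X_i-\bar X_n)^2/n$, and
\[
\bar X^*_{m_n}=\sumn\frac{v_i^{(n)}}{m_n}X_i,\quad
S^{*2}_{m_n}=\sumn\frac{v_i^{(n)}}{m_n}(X_i-\bar X^*_{m_n})^2,\quad
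V_n^2=\sumn\Big(\frac{v_i^{(n)}}{m_n}-\frac1n\Big)^2 .
\]
The two bootstrapped $t$-statistics are
\[
T^*_{m_n}=\frac{\bar X^*_{m_n}-\bar X_n}{S_nV_n},\qquad
T^{**}_{m_n}=\frac{\sqrt{m_n}\,(\bar X^*_{m_n}-\bar X_n)}{S^*_{m_n}} .
\]

Our point of departure is Theorem 2.1 of Cs\"org\H{o}, Martsynyuk and Nasari \cite{CMN}. It assumes $EX^2<\infty$ and says that
\begin{equation}\label{M}
M_n:=\max_{1\le i\le n}\Big(\frac{v_i^{(n)}}{m_n}-\frac1n\Big)^2\Big/V_n^2\longrightarrow0,
\end{equation}
almost surely or in probability, if and only if, given the weights and in the same sense, $T^*_{m_n}$ is asymptotically standard normal \emph{and} its summands are uniformly negligible. The same is proved for $T^{**}_{m_n}$ under an additional consistency hypothesis on $S^{*2}_{m_n}$. The variant in Cs\"org\H{o} and Nasari \cite{CN} also requires a finite variance. Remark 2.2 of \cite{CMN} asks, for Efron's scheme, for an almost sure version and for an extension to the domain of attraction of the normal law ($DAN$).

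Earlier converse results suggest that $DAN$ should be the limit of any such extension. The Student statistic is asymptotically standard normal only if $X\in DAN$ (Gin\'e, G\"otze and Mason \cite{GGM}). The same holds for Efron's $T^{**}_{m_n}$, given the sample, when $m_n$ is of the order of $n$ (Mason and Shao \cite{MS}). Recently Li, Liu, Shao, Shi and Xu \cite{LLSSX} proved that a standard normal limit for a self-normalized sum of any independent array forces its largest term to be negligible. Their theorem does not apply to $T^*_{m_n}$, whose denominator is not the Euclidean norm of the summands in its numerator. In fact $T^*_{m_n}$ can be asymptotically standard normal while a single observation dominates the sample. Theorem \ref{main} describes how this can happen.

The closest methods come from conditioning on the sample. H\'ajek \cite{Hajek} found the Lindeberg condition for linear permutation statistics, and Mason and Newton \cite{MN} applied it to exchangeable weights. Janssen and Pauls \cite{JP} represented the subsequential limits of linear re-sampling statistics by random series. They also determined when re-sampling reproduces the law of the original statistic, conditionally or unconditionally; in the latter case symmetric data with random signs form an exceptional class. Sufficient conditions for the CLT for weighted sums in $DAN$, with other normings, are given by Peligrad and Sang \cite{PS}. The sufficiency of the first two of our three conditions is in the spirit of these papers. What we add is the third condition and the proof that the three together are necessary. The difficulty is that, given the weights, the limit of $T^*_{m_n}$ is a \emph{mixture} of laws of random series, and a mixture of non-normal laws can be normal.

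Our approach is as follows. A convexity argument shows that, if a normal limit occurs without the Lindeberg condition, then the limiting empirical law of the weights has Gaussian tails. If this law is not normal, its first non-zero Hermite moment must be of odd order, and an odd moment of the self-normalized sample must vanish asymptotically. As a function of the rescaled sample size, that moment converges to an analytic function. Hence it can vanish for a positive proportion of sample sizes only if the two tails of $X$ balance each other.

Section \ref{s2} contains the results for arbitrary weights, and Section \ref{s3} those for Efron's scheme. The proofs are collected in Section \ref{s4}.

\medskip\noindent
\textbf{Notations.} The laws of the data and of the weights are $P_X$ and $P_v$, and $P_{X|v}$ is conditional probability given the weights. For Efron's weights we write $w$ in place of $v$. Expectations $E$ are taken with the weights held fixed. A ratio with zero denominator is $0$. We write $Z$ for a standard normal variable, $\Phi$ for its law, $\Rightarrow$ for weak convergence, and $\|\cdot\|$ for the supremum norm, laws being identified with their distribution functions. If $A$ has law $G$, then $G^s$ is the average of the laws of $A$ and $-A$. Thus $G^s=\Phi$ means that $|A|$ is distributed as $|Z|$. Finally,
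\[
\Delta_n^*=\sup_t\big|P_{X|v}(T^*_{m_n}\le t)-\Phi(t)\big|,
\]
and $\Delta_n^{**}$ is defined likewise. By P\'olya's theorem, the conditional CLT's of \cite{CMN} are the statements $\Delta_n^*\to0$ and $\Delta_n^{**}\to0$.

\section{CLT via conditioning on arbitrary bootstrap weights}\label{s2}

Define the standardized weights and their empirical law by
\[
b_{i,n}=\frac{\sqrt n}{V_n}\Big(\frac{v_i^{(n)}}{m_n}-\frac1n\Big),\qquad
G_n=\frac1n\sumn\delta_{b_{i,n}} .
\]
If $V_n>0$, then $G_n$ has mean $0$ and variance $1$. For the data, put
\[
\tau(u)=\max(-1,\min(u,1)),\qquad h_j(x)=E\,\tau^j(X/x),\quad x>0,\ j=2,3 .
\]
For $n>1/P_X(X\neq0)$, let $x_n$ be the largest solution of $nh_2(x)=1$, and let $Y_n=\tau(X/x_n)$. We call $X$ \emph{balanced} if $h_3(x)/h_2(x)\to0$ as $x\to\infty$. Symmetric variables are balanced, and so is every $X\in DAN$ (cf. Lemma \ref{scale}). With $\omega(u)=\min(u^2,|u|^3)$, set
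\[
L_n=\sumn E\,\omega(b_{i,n}Y_n),\qquad
\beta_n=\sup_{x>0}\ n|h_3(x)|e^{-nh_2(x)} .
\]
Here $L_n$ is a Lindeberg sum. The non-random number $\beta_n$ measures the imbalance of the tails that is visible in a sample of size $n$, and $X$ is balanced if and only if $\beta_n\to0$. If $V_n=0$, we put $L_n=M_n=1$. The quantity that replaces $M_n$ is
\begin{equation}\label{D}
D_n=\min\big\{L_n,\ \ \|G_n-\Phi\|,\ \ \|G_n^s-\Phi\|+\beta_n\big\}.
\end{equation}

For normal $X$ the variable $(\bar X^*_{m_n}-\bar X_n)/V_n$ is exactly normal, so the conditional CLT for $T^*_{m_n}$ holds for all weights with $V_n>0$. Our main result covers all other distributions.

\begin{theorem}\label{main}
Let $X$ be non-degenerate and not normal, and let the weights be arbitrary. Read the convergence of $\Delta^*_n$ and $D_n$ either a.s.-$P_v$ throughout, or in probability-$P_v$ throughout.

\noindent (a) If $D_n\to0$, then $\Delta_n^*\to0$.

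\noindent (b) We have
\begin{equation}\label{equiv}
\Delta_n^*\to0\quad\text{if and only if}\quad D_n\to0
\end{equation}
under any one of the following conditions:
\begin{itemize}
\item[(i)] $X$ is balanced;
\item[(ii)] $P_X(X>x)-P_X(X<-x)$ is non-negative for all large $x$, or non-positive for all large $x$;
\item[(iii)] $\liminf_n P_v(\|G_n-\Phi\|>\delta)>0$ for some $\delta>0$.
\end{itemize}
(c) Without any of these conditions, $\Delta_n^*\to0$ along some set of integers of density one if and only if $D_n\to0$ along some set of integers of density one. In the almost sure version these sets may depend on the realization of the weights.
\end{theorem}

If $P_X(X>x)/P_X(|X|>x)$ has a limit $p$, then (i) holds for $p=1/2$ and (ii) holds otherwise. In particular, (\ref{equiv}) is true for all weights whenever $X$ is attracted to a stable law. On the other hand, (iii) puts no restriction on $X$. The next theorem shows that, in complete generality, part (c) cannot be strengthened to (\ref{equiv}).

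\begin{theorem}\label{sharp}
There are a non-normal $X$ and non-random positive weights for which $\Delta_n^*\to0$ and $\limsup_n D_n>0$.
\end{theorem}

Inside $DAN$ only the first term of (\ref{D}) matters.

\begin{corollary}\label{cor1}
Let $X$ be non-degenerate and not normal. The following statements hold in either mode of convergence.

\noindent (a) If $X\in DAN$, then $\Delta_n^*\to0$ if and only if $L_n\to0$.

\noindent (b) If $EX^2<\infty$, then $\Delta_n^*\to0$ if and only if $M_n\to0$.

\noindent (c) If $EX^2<\infty$ and $m_n\to\infty$, then $\Delta_n^{**}\to0$ if and only if $M_n\to0$ and $m_nV_n^2\to1$.
\end{corollary}

\begin{remark}
Parts (b) and (c) sharpen Theorem 2.1 of \cite{CMN} in its own setting. For non-normal data its negligibility statements are redundant, and its hypothesis on $S^{*2}_{m_n}$ is replaced by a condition on the weights that is also necessary. For general $X$, Theorem \ref{main} passes to $T^{**}_{m_n}$ by Slutsky's theorem whenever $S^{*2}_{m_n}/(m_nV_n^2S_n^2)\to1$ in conditional probability. When $EX^2<\infty$, this is the hypothesis used in \cite{CMN}.
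\end{remark}

For weights with a limiting empirical law, Theorem \ref{main} becomes a trichotomy.

\begin{corollary}\label{cor2}
Suppose that $G_n\Rightarrow G$ a.s.-$P_v$, where $G$ is non-random and $\int x^2\,dG=1$. In either mode of convergence, the non-degenerate $X$ for which $\Delta_n^*\to0$ are exactly
\begin{itemize}
\item[(a)] those in $DAN$, if $G^s\ne\Phi$;
\item[(b)] the balanced ones, if $G^s=\Phi$ and $G\neq\Phi$;
\item[(c)] all of them, if $G=\Phi$.
\end{itemize}
\end{corollary}

\begin{remark}
Let $v_i^{(n)}=\zeta_i$ be positive, non-degenerate i.i.d. variables with a finite variance. By the strong law of large numbers, Corollary \ref{cor2} applies, with $G$ the law of the standardized $\zeta_1$. So the almost sure conditional CLT holds for all $X\in DAN$. Corollary 2.2 of \cite{CMN} obtains it for $EX^2<\infty$ and weights with four moments. Case (b) occurs for
\[
\zeta_1=2+|Z|\sgn\big(|Z|-\sqrt{2\log2}\,\big).
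\]
With these weights the CLT holds for Cauchy data and fails for their absolute values. Outside $DAN$, normality of $T^*_{m_n}$ does not mean that it imitates the original Student statistic, which is then not asymptotically standard normal \cite{GGM}.
\end{remark}

\section{CLT via conditioning on Efron's weights}\label{s3}

In this section $m_n\to\infty$ are non-random integers, and $(w_1^{(n)},\ldots,w_n^{(n)})$ is multinomial with $m_n$ trials and cell probabilities $1/n$. The joint law of the vectors for different $n$ is arbitrary. Corollary 2.1 of \cite{CMN} assumes $EX^2<\infty$ and gives, in probability-$P_w$, that $\Delta_n^*\to0$ if $m_n=o(n^2)$, and that $\Delta_n^{**}\to0$ if also $n=o(m_n)$. Put
\[
\lambda_n=\frac{m_n}{n},\qquad
\Lambda_n=nE\Big[Y_n^2\min\Big(1,\frac{|Y_n|}{\sqrt{\lambda_n}}\Big)\Big],\qquad
\ell(x)=E[X^2;|X|\le x].
\]

\begin{theorem}\label{efron1}
For every non-degenerate $X$ and every sequence $m_n\to\infty$, the following are equivalent:
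\[
\Delta_n^*\to0\ \text{a.s.-}P_w;\qquad
\Delta_n^*\to0\ \text{in probability-}P_w;\qquad
\Lambda_n\to0 .
\]
They hold if $EX^2<\infty$, and they hold if $m_n/n\to\infty$. If $m_n=O(n)$, they hold if and only if
\begin{equation}\label{ell}
X\in DAN\qquad\text{and}\qquad \ell\big(x_n\sqrt{m_n/n}\,\big)\big/\ell(x_n)\to1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{efron2}
Let $X$ be non-degenerate and let $m_n\to\infty$.

\noindent (a) If $X\in DAN$, or if $m_n/n\to\infty$, then $\Delta_n^{**}\to0$ a.s.-$P_w$.

\noindent (b) If $m_n/n$ is bounded away from $0$ and $\infty$, and $\Delta_n^{**}\to0$ in probability-$P_w$, then $X\in DAN$.
\end{theorem}

\begin{remark}
These theorems answer both questions in Remark 2.2 of \cite{CMN}. The almost sure version is true for both statistics, with no restriction on the growth of $m_n$. The extension to $DAN$ is true for $T^{**}_{m_n}$, but for $T^*_{m_n}$ it requires $\Lambda_n\to0$. For example, let $P_X(|X|>x)=x^{-2}$ for $x\ge1$. Then $\ell(x)=2\log x$ and $x_n^2\sim n\log n$, so (\ref{ell}) says that $\log m_n/\log n\to1$. Now $M_n\to0$ a.s.-$P_w$ for every $m_n\to\infty$, by Theorem \ref{efron1} and Corollary \ref{cor1}(b). Hence (\ref{M}) is not a sufficient condition in $DAN$.
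\end{remark}

\begin{remark}
Theorem \ref{efron2} is a counterpart, given the weights, of Theorem 1.1 of Mason and Shao \cite{MS}. Given the sample, their almost sure statement requires $EX^2<\infty$, whereas here $DAN$ is enough. For the bootstrap mean with arbitrary $m_n$, given the sample, we refer to Arcones and Gin\'e \cite{AG} and to del Barrio, Cuesta-Albertos and Matr\'an \cite{BCM}, where related effects of small and large $m_n/n$ appear.
\end{remark}

\section{Proofs}\label{s4}

Theorem \ref{main} rests on eight lemmas. In them the weights are non-random with $V_n>0$, and we write $P=P_X$ and $b_i=b_{i,n}$. Unless stated otherwise, limits in $n$ are taken along an arbitrary infinite set $I$ of integers. Put
\[
\xi_j=\frac{X_j-\bar X_n}{\sqrt n\,S_n},\quad
\eta_j=\frac{X_j}{(\sumn X_i^2)^{1/2}},\quad
Y_{j,n}=\tau(X_j/x_n),\quad \kappa_n=nE|Y_n|^3 .
\]
Then $T^*_{m_n}=\sum_j b_j\xi_j$. Also $nEY_n^2=1$, $x_n\to\infty$, and $x_n^2/n=E\min(X^2,x_n^2)\to EX^2\le\infty$.

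We record two elementary facts. First,
\begin{equation}\label{center}
\sum_{j=1}^n(\xi_j-\eta_j)^2\to0\ \text{ a.s.},\qquad\text{if }EX^2=\infty\text{ or }EX=0 .
\end{equation}
Indeed, $\eta_j=(1-\delta_n^2)^{1/2}\xi_j+\delta_n/\sqrt n$ with $\delta_n=\bar X_n(n^{-1}\sum X_j^2)^{-1/2}$. If $EX=0$, then $\delta_n\to0$ by the strong law. If $EX^2=\infty$, the same follows from the bound, valid for every $K>0$,
\[
|\delta_n|\le K\Big(n^{-1}\sum X_j^2\Big)^{-1/2}+\big(n^{-1}\#\{j\le n:|X_j|>K\}\big)^{1/2}.
\]
Second, let $(B_1,\ldots,B_n)$ be a uniform random permutation of $(b_1,\ldots,b_n)$, independent of the data. The $\xi_j$ are exchangeable, $EB_1^2=1$ and $EB_1B_2=-1/(n-1)$. Hence, for real $z_1,\ldots,z_n$ with average $\bar z$,
\begin{equation}\label{perm}
T^*_{m_n}\stackrel d=\sum_jB_j\xi_j,\qquad
E\Big(\sum_jB_jz_j\Big)^2=\frac n{n-1}\sum_j(z_j-\bar z)^2 .
\end{equation}

\begin{lemma}\label{scale}
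(a) The following are equivalent: $\kappa_n\to0$; $nP(|X|>\ep x_n)\to0$ for all $\ep>0$; $\max_j|\eta_j|\to0$ in probability. They imply that $\sum_jX_j^2/x_n^2\to1$ in probability and that $\beta_n\to0$.

\noindent (b) $\kappa_n\le2L_n$.

\noindent (c) With limits along all integers, $X\in DAN$ if and only if $\kappa_n\to0$, and $X$ is balanced if and only if $\beta_n\to0$.
\end{lemma}

\subsection*{Proof of Lemma \ref{scale}}
(a) For $0<\ep<1$ we have $\ep^3nP(|X|>\ep x_n)\le\kappa_n\le\ep+nP(|X|>\ep x_n)$, which gives the first equivalence. If $\kappa_n\to0$, then $X_j=x_nY_{j,n}$ for all $j\le n$ with probability tending to $1$, while $\sum_jY_{j,n}^2$ has mean $1$ and variance at most $\kappa_n$. So $\sum_j X_j^2/x_n^2\to1$ and $\max_j|\eta_j|\to0$ in probability. Conversely, $|\tau(u)/u|$ is non-increasing in $|u|$, whence $\max_jY_{j,n}^2\le\max_j\eta_j^2\cdot\sum_jY_{j,n}^2$. Thus $\max_j|\eta_j|\to0$ in probability implies $\max_j|Y_{j,n}|\to0$ in probability, which is the second condition.

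Now let $\kappa_n\to0$ and $0<\ep<1$. For $x\ge\ep x_n$ we have $n|h_3(x)|\le\ep^{-3}\kappa_n$. For $x<\ep x_n$ we have $nh_2(x)\ge\ep^{-2}(1-nP(|X|>\ep x_n))$. Since $|h_3|\le h_2$, it follows that $\limsup\beta_n\le\ep^{-2}\exp(-\ep^{-2})$. Let $\ep\downarrow0$.

(b) Use $\omega(by)\ge|y|^3\omega(b)$ for $|y|\le1$, and $\omega(b)\ge b^2-1/2$.

(c) By O'Brien's theorem \cite{OBrien} (cf. also \cite{GGM}), $X\in DAN$ if and only if $\max_j|\eta_j|\to0$ in probability. This gives the first claim. Next, $\beta_n$ is the supremum of the product of $|h_3|/h_2$ and $nh_2e^{-nh_2}$, both of which are at most $1$. If $X$ is balanced, the first factor is small for $x\ge x_0$, and the second tends to $0$ uniformly for $x\le x_0$. Conversely, taking $n=\lceil1/h_2(x)\rceil$ gives $|h_3(x)|/h_2(x)\le e^2\beta_n$. $\square$

\begin{lemma}\label{finite}
Let $EX^2<\infty$. Then the statements $M_n\to0$, $L_n\to0$ and $D_n\to0$ are equivalent, and they imply $\Delta_n^*\to0$. The converse holds if $X$ is not normal.
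\end{lemma}

\subsection*{Proof of Lemma \ref{finite}}
Put $a_i=b_i/\sqrt n$ and $\gamma_n(a)=E[nY_n^2\min(1,a\sqrt n|Y_n|)]$. Then $L_n=\sum_i a_i^2\gamma_n(|a_i|)$, so
\[
M_n\gamma_n(\sqrt{M_n})\le L_n\le\gamma_n(\sqrt{M_n}).
\]
We have $\sqrt nY_n\to\tilde X:=X/\sqrt{EX^2}$ in $L^2$. Therefore
\begin{equation}\label{gamma}
\gamma_n(t_n)\to E[\tilde X^2\min(1,t|\tilde X|)]\qquad\text{whenever }t_n\to t\in[0,1],
\end{equation}
and this limit vanishes only for $t=0$. Hence $L_n\to0$ if and only if $M_n\to0$. If $G_n^s\Rightarrow\Phi$ along a subsequence, then $x^2$ is uniformly integrable under the $G_n$, because the second moments equal that of $\Phi$. The inequality $M_n\le K^2/n+\int_{|x|>K}x^2dG_n$ then gives $M_n\to0$ along it. As $\|G_n^s-\Phi\|\le\|G_n-\Phi\|$, the three statements are equivalent.

Since $S_n^2\to\sigma^2=\operatorname{var}X$, we may replace $T^*_{m_n}$ by $\sum_ia_i(X_i-EX)/\sigma$. If $M_n\to0$, Lindeberg's theorem applies, as in \cite{CMN}. Suppose that $\Delta_n^*\to0$ and that $a_{i_n}\to a\neq0$ along a subsequence. The sum over $i\ne i_n$ is tight and independent of $X_{i_n}$. So the law of $a(X-EX)/\sigma$ is a convolution factor of $\Phi$, and $X$ is normal by Cram\'er's decomposition theorem. $\square$

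\begin{lemma}\label{lind}
Let $EX^2=\infty$ and $\kappa_n\to0$. Then $\Delta_n^*\to0$ if and only if $L_n\to0$.
\end{lemma}

\subsection*{Proof of Lemma \ref{lind}}
For every $K$ we have $\sqrt nE|Y_n|\le K\sqrt n/x_n+P(|X|>K)^{1/2}$, so $\sqrt nE|Y_n|\to0$. Put $R_i=b_i(Y_{i,n}-EY_n)$. These variables are independent and centered, their total variance tends to $1$, and $\max_iE|R_i|\le2\sqrt nE|Y_n|\to0$. By Lemma \ref{scale}(a) and the proof of (\ref{center}), $nS_n^2/x_n^2\to1$ in probability. Since $\sum b_i=0$, we have $T^*_{m_n}=x_n(\sqrt nS_n)^{-1}\sum_iR_i$ with probability tending to $1$.

By the Lindeberg--Feller theorem for infinitesimal arrays \cite[\S21]{GK}, $\sum_iR_i\dto Z$ if and only if Lindeberg's condition holds, that is, if and only if $\sum_iE\omega(R_i)\to0$. The function $\sqrt\omega$ is Lipschitz with constant $3/2$. By Minkowski's inequality,
\[
\Big|\Big(\sum_iE\omega(R_i)\Big)^{1/2}-L_n^{1/2}\Big|\le\tfrac32\sqrt n\,|EY_n|\to0.\qquad\square
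\]

The next lemma uses the rank coupling of H\'ajek \cite{Hajek}; compare also the series representation in \cite{JP}.

\begin{lemma}\label{couple}
Let $EX^2=\infty$ and $G_n\Rightarrow G$, where $\int x^2dG=1$. Let $A_1,A_2,\ldots$ be i.i.d. with law $G$, independent of the data, and put $U_n=\sum_{j=1}^n\eta_jA_j$. Then $EA_1=0$, and $\Delta_n^*\to0$ if and only if $U_n\dto Z$.
\end{lemma}

\subsection*{Proof of Lemma \ref{couple}}
The means converge because the second moments are bounded, so $EA_1=0$. Obtain $(B_j)$ by arranging the $b_i$ in the same order as $A_1,\ldots,A_n$, breaking ties at random. This is a uniform random permutation, and the differences $C_j=B_j-A_j$ are exchangeable. Moreover, $n^{-1}\sum C_j^2=d_2^2(G_n,\hat G_n)$, where $\hat G_n$ is the empirical law of $A_1,\ldots,A_n$ and $d_2$ is the quadratic Wasserstein distance.

Convergence in $d_2$ is equivalent to weak convergence together with convergence of second moments \cite[Lemma 8.3]{BF}. Hence $d_2^2(G_n,\hat G_n)\to0$ a.s. This sequence is dominated by the uniformly integrable sequence $2+2n^{-1}\sum A_j^2$, so $EC_1^2\to0$. Since $\sum\xi_j=0$ and $\sum\xi_j^2\le1$,
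\[
E\Big(\sum_j\xi_jC_j\Big)^2\le EC_1^2-EC_1C_2\le2EC_1^2\to0 .
\]
Also $E(\sum_j(\xi_j-\eta_j)A_j)^2=E\sum_j(\xi_j-\eta_j)^2\to0$ by (\ref{center}). Now use (\ref{perm}). $\square$

\medskip
We shall study $U_n$ through the monic Hermite polynomials $H_d$, defined by $e^{tx-t^2/2}=\sum_dH_d(x)t^d/d!$. For integers $r_1,\ldots,r_l\ge3$, let
\[
\mu_{r_1,\ldots,r_l}(n)=E\sum\eta_{j_1}^{r_1}\cdots\eta_{j_l}^{r_l},
\]
where the sum is over distinct $j_1,\ldots,j_l\le n$. Suppose that the law $G$ in Lemma \ref{couple} has all moments, and put $c_r=EH_r(A_1)$, so that $c_1=c_2=0$. When $\sum\eta_j^2=1$, we have $e^{tU_n-t^2/2}=\prod_je^{t\eta_jA_j-t^2\eta_j^2/2}$. Comparing coefficients and taking expectations gives, for $d\ge1$,
\begin{equation}\label{herm}
EH_d(U_n)=\sum_{l\ge1}\frac{d!}{l!}\sum_{\substack{r_1+\cdots+r_l=d\\ r_i\ge3}}\ \prod_{i=1}^l\frac{c_{r_i}}{r_i!}\ \mu_{r_1,\ldots,r_l}(n)+H_d(0)P(X=0)^n .
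\end{equation}

The next two lemmas relate the odd terms in (\ref{herm}) to $\beta_n$. Let $\psi(s)=1-Ee^{-sX^2}$. This function is concave and strictly increasing, it maps $[0,\infty)$ onto $[0,P(X\ne0))$, and
\begin{equation}\label{psi}
\tfrac12h_2(s^{-1/2})\le\psi(s)\le h_2(s^{-1/2}).
\end{equation}
Let $\mathcal G$ be the class of odd continuous functions $g$ that are $O(|u|^3)$ at $0$ and have a finite limit at $+\infty$. Call $g\in\mathcal G$ \emph{null} (along $I$) if $nEg(\sqrt{s_n}X)\to0$ for every sequence $s_n>0$ for which $n\psi(s_n)$ is bounded. For odd $r\ge3$, the class $\mathcal G$ contains
\[
g_r(u)=\frac2{\Gamma(r/2)}\int_0^ut^{r-1}e^{-t^2}dt .
\]

\begin{lemma}\label{tauber}
The following are equivalent: $\beta_n\to0$; $g_r$ is null for some odd $r\ge3$; every $g\in\mathcal G$ is null.
\end{lemma}

\subsection*{Proof of Lemma \ref{tauber}}
By (\ref{psi}) and $|h_3|\le h_2$, we have $\beta_n\to0$ if and only if $\tau^3$ is null. It therefore suffices to assume that $g_0$ is null, where $g_0$ is $\tau^3$ or some $g_r$, and to deduce that every $g\in\mathcal G$ is null.

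Let $n\psi(s_n)$ be bounded. Define signed measures on the compact space $[0,\infty]$ by
\[
\rho_n(\cdot)=nE\big[\sgn(X)\,\tau^2(\sqrt{s_n}X);\ \sqrt{s_n}|X|\in\cdot\,\big].
\]
Their total variations are bounded, by (\ref{psi}). Let $\rho$ be a weak-$*$ limit along a subsequence, and let $\nu(du)=\rho(du)/\tau^2(u)$ on $(0,\infty]$. For $g\in\mathcal G$, the function $g/\tau^2$ extends continuously to $[0,\infty]$ and vanishes at $0$. So $nEg(\sqrt{s_n}X)\to\int g\,d\nu$ along this subsequence, and it remains to show that $\nu=0$.

Since $\psi(t^2s)\le\max(1,t^2)\psi(s)$, the assumption gives
\[
\int g_0(tu)\,\nu(du)=0\qquad\text{for all }t>0 .
\]
Letting $t\downarrow0$, dominated convergence yields $\nu\{\infty\}=0$. Now write $g_0(tu)=\int_0^tug_0'(zu)\,dz$ and use Fubini's theorem. This shows that $\int ug_0'(zu)\,\nu(du)=0$ for almost every $z>0$. If $g_0=\tau^3$, this says that $\int_{(0,1/z)}u^3\nu(du)=0$, whence $\nu=0$. If $g_0=g_r$, it says that $\int u^re^{-z^2u^2}\nu(du)=0$, whence $\nu=0$ by the uniqueness of Laplace transforms. $\square$

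\begin{lemma}\label{odd}
(a) If $\beta_n\to0$ and at least one of $r_1,\ldots,r_l\ge3$ is odd, then $\mu_{r_1,\ldots,r_l}(n)\to0$.

\noindent (b) Every sequence of integers tending to infinity has a subsequence $(N_k)$ for which there are continuous functions $f_r$ on $[0,\infty)$, $r=3,5,\ldots$, with $|f_r(y)|\le y$ and the following properties. If $n_k/N_k\to c\in(0,\infty)$ as $k\to\infty$ through any infinite set, then
\begin{equation}\label{lap}
\mu_r(n_k)\to c^2\int_0^\infty f_r(y)e^{-cy}dy ,
\end{equation}
and, if some $f_r$ vanishes identically, then $\beta_{n_k}\to0$. Under condition (ii) of Theorem \ref{main}, no $f_r$ changes sign.
\end{lemma}

\subsection*{Proof of Lemma \ref{odd}}
We use the familiar gamma integral for moments of self-normalized sums (cf. \cite{FJT,MZ}). Let $d=\sum r_i$ and $q_r(s)=E[(\sqrt sX)^re^{-sX^2}]$. From $\Gamma(d/2)z^{-d/2}=\int_0^\infty s^{d/2-1}e^{-sz}ds$ and Fubini's theorem,
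\begin{equation}\label{gam}
\mu_{r_1,\ldots,r_l}(n)=\frac{n!}{(n-l)!\,\Gamma(d/2)}\int_0^\infty\prod_{i=1}^lq_{r_i}(s)\,(1-\psi(s))^{n-l}\frac{ds}s .
\end{equation}
For odd $r$, put $F_r(s)=Eg_r(\sqrt sX)$, so that $F_r'(s)=q_r(s)/(s\Gamma(r/2))$. Put also
\[
f_{N,r}(y)=NF_r\big(\psi^{-1}(y/N)\big),\qquad0\le y<NP(X\ne0).
\]
For $u\ge0$, $g_r(u)$ is the Gamma$(r/2)$ distribution function at $u^2$, and hence is at most $1-e^{-u^2}$. Thus $|f_{N,r}(y)|\le y$. Integration by parts in (\ref{gam}) with $l=1$ gives, for any $N$,
\begin{equation}\label{one}
\mu_r(n)=\frac{n(n-1)}{N^2}\int_0^{NP(X\ne0)}f_{N,r}(y)\Big(1-\frac yN\Big)^{n-2}dy+O\big(nP(X=0)^{n-1}\big).
\end{equation}

(a) Let $r_1$ be odd. If $l=1$, then $f_{n,r_1}\to0$ pointwise by Lemma \ref{tauber}, and dominated convergence in (\ref{one}) with $N=n$ gives the claim. Let $l\ge2$ and $n'=\lfloor n/2\rfloor$. We have $|q_r|\le C_r\psi$, and $(1-\psi)^{n-l}\le e^{-n\psi/3}(1-\psi)^{n'-1}$ for large $n$. So the absolute value of (\ref{gam}) is at most a constant times
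\[
\sup_{s>0}\Big\{n|q_{r_1}(s)|\,(n\psi(s))^{l-2}e^{-n\psi(s)/3}\Big\}\cdot
n'\!\int_0^\infty\! E\big[|\sqrt sX|^{r_2}e^{-sX^2}\big](1-\psi(s))^{n'-1}\frac{ds}s .
\]
The second factor equals $\Gamma(r_2/2)E\sum_j|\eta_j|^{r_2}$, computed for a sample of size $n'$, and so it is bounded. The expression in braces is uniformly small where $n\psi(s)>K$, if $K$ is large. Where $n\psi(s)\le K$ it tends to $0$ uniformly, because $u^{r_1}e^{-u^2}$ is null by Lemma \ref{tauber}.

(b) For $u\ge0$ write $g_r(u)=\chi(1-e^{-u^2})$. The function $\chi(a)/a$ extends continuously to $[0,1]$. Approximating it within $\ep$ by a polynomial, we get $|\chi(a')-\chi(a)|\le C_\ep(a'-a)+2\ep a'$ for $0\le a\le a'\le1$. Taking expectations,
\[
|f_{N,r}(y')-f_{N,r}(y)|\le C_\ep(y'-y)+2\ep y',\qquad y\le y' .
\]
So, for each $r$, the $f_{N,r}$ are equicontinuous on bounded intervals. By the Arzel\`a--Ascoli theorem and diagonalization, there is a subsequence along which $f_{N_k,r}\to f_r$ locally uniformly for all odd $r\ge3$. Dominated convergence in (\ref{one}) gives (\ref{lap}). If $f_r\equiv0$, the locally uniform convergence shows that $g_r$ is null along $(n_k)$, and Lemma \ref{tauber} gives $\beta_{n_k}\to0$.

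Finally, suppose that $P(X>x)\ge P(X<-x)$ for $x\ge x_0$. Then, as $s\downarrow0$,
\[
F_r(s)=\int_0^\infty\big(P(X>x)-P(X<-x)\big)\,d_xg_r(\sqrt sx)\ge-g_r(\sqrt sx_0)=-O(s^{3/2}).
\]
By concavity $\psi(s)\ge s\psi(1)$ for $s\le1$, so $s^{3/2}=o(\psi(s))$, and $f_r\ge0$ follows. The opposite case is symmetric. $\square$

\medskip
We can now describe normal limits that occur without the Lindeberg condition.

\begin{lemma}\label{struct}
Let $EX^2=\infty$, $\Delta_n^*\to0$, $\liminf L_n>0$ and $G_n\Rightarrow G$. Then:

\noindent (a) $\int x^2dG=1$, and $\int e^{cx^2}dG<\infty$ for some $c>0$;

\noindent (b) if $G\neq\Phi$, then $\mu_r(n)\to0$ for some odd $r\ge3$;

\noindent (c) if $\beta_n\to0$, then $G^s=\Phi$.
\end{lemma}

\subsection*{Proof of Lemma \ref{struct}}
By Lemma \ref{lind}, $\liminf\kappa_n>0$. By Lemma \ref{scale}(a), $\max_j|\eta_j|$ does not tend to $0$ in probability along any subsequence. Hence
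\begin{equation}\label{even}
\liminf\mu_d(n)>0\qquad\text{for every even }d\ge4 .
\end{equation}
Also, by (\ref{center}), there is a $\delta>0$ such that $P(\max_j|\xi_j|>\delta)>\delta$ for all large $n\in I$.

(a) Let $T=\sum_jB_j\xi_j$, as in (\ref{perm}). Then $T\dto Z$ and $ET^2=\frac n{n-1}P(S_n>0)\to1$. So the variables $T^2$ are uniformly integrable. Let $J$ be the first index that maximizes $|\xi_j|$. The variable $B_J$ has law $G_n$ and is independent of the data. Since $\sum B_j=\sum\xi_j=0$,
\[
E(T\mid X_1,\ldots,X_n,B_J)=\frac n{n-1}\,\xi_JB_J .
\]
Let $f\ge0$ be even and convex, with at most quadratic growth. Jensen's inequality and uniform integrability give
\[
\limsup\ \delta\int f(\delta x)\,dG_n(x)\le\lim Ef(T)=Ef(Z).
\]
Taking $f(x)=(|x|-K)_+^2$ with $K$ large shows that $x^2$ is uniformly integrable under the $G_n$, so $\int x^2dG=1$. Next take for $f$ the function $e^{x^2/4}$ on $[-K,K]$, continued by its tangent lines. Fatou's lemma, followed by $K\to\infty$, gives $\delta\int e^{\delta^2x^2/4}dG\le Ee^{Z^2/4}<\infty$.

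(b) By (a) and Lemma \ref{couple}, $U_n\dto Z$. The Marcinkiewicz--Zygmund inequality, applied given the data, yields $E|U_n|^p\le C_pE|A_1|^p$ for all $p\ge2$. Hence
\begin{equation}\label{Hzero}
EH_d(U_n)\to0\qquad\text{for every }d\ge1 .
\end{equation}
Since $\Phi$ is determined by its moments and $G\ne\Phi$, there is a least $r\ge3$ with $c_r\ne0$. By (\ref{herm}), $EH_r(U_n)=c_r\mu_r(n)+o(1)$. So $\mu_r(n)\to0$, and $r$ is odd by (\ref{even}).

(c) Relation (\ref{Hzero}) holds here too. If $G^s\ne\Phi$, there is a least even $d\ge4$ with $c_d\ne0$. In (\ref{herm}), the terms that have an odd $r_i$ tend to $0$ by Lemma \ref{odd}(a). The other terms with $l\ge2$ vanish by the choice of $d$. Thus $c_d\mu_d(n)\to0$, which contradicts (\ref{even}). $\square$

\medskip
Call an infinite set $I$ of integers \emph{exceptional} for $X$ if there are non-random weights such that $\Delta_n^*\to0$ and $\liminf D_n>0$ along $I$.

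\begin{lemma}\label{det}
(a) If $D_n\to0$, then $\Delta_n^*\to0$.

\noindent (b) Let $X$ be non-normal. Every exceptional set has density zero. Under (i) or (ii) of Theorem \ref{main} there are no exceptional sets.
\end{lemma}

\subsection*{Proof of Lemma \ref{det}}
By Lemma \ref{finite} we may assume that $EX^2=\infty$. Note that the $G_n$ are tight.

(a) Passing to subsequences, we may assume that $G_n\Rightarrow G$ and that one of the three terms in (\ref{D}) tends to $0$. If $L_n\to0$, use Lemmas \ref{scale}(b) and \ref{lind}. If $G=\Phi$, then $U_n$ is standard normal given any sample that is not identically zero, and Lemma \ref{couple} applies. If $G^s=\Phi$ and $\beta_n\to0$, then $G$ has all moments, $\int x^2dG=1$, and $c_r=0$ for all even $r\ge2$. By (\ref{herm}) and Lemma \ref{odd}(a), $EH_d(U_n)\to0$ for every $d\ge1$. The method of moments gives $U_n\dto Z$, and Lemma \ref{couple} applies again.

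(b) Let $I$ be exceptional. Along $I$ we have $\liminf L_n>0$, and $\Phi$ is not a limit point of the $G_n$. Lemma \ref{struct}(b) gives the following property.
\begin{itemize}
\item[$(*)$] Every subsequence of $I$ has a further subsequence along which $\mu_r(n)\to0$ for some odd $r\ge3$.
\end{itemize}
Moreover,
\begin{equation}\label{betapos}
\liminf_{n\in I}\beta_n>0,
\end{equation}
since otherwise Lemma \ref{struct}(c) would give $D_n\to0$ along a subsequence of $I$.

Under (i), relation (\ref{betapos}) contradicts Lemma \ref{scale}(c). Under (ii), choose a subsequence as in $(*)$ and apply Lemma \ref{odd}(b) with $n_k=N_k$. Then $\int_0^\infty f_r(y)e^{-y}dy=0$. As $f_r$ is continuous and of one sign, $f_r\equiv0$. Hence $\beta_{N_k}\to0$, again contrary to (\ref{betapos}).

In the general case, suppose that $I$ has positive upper density. Then there are $\delta>0$ and $N_k\to\infty$ such that $I_k=I\cap(N_k/2,N_k]$ has at least $\delta N_k$ elements. We may assume that $(N_k)$ is as in Lemma \ref{odd}(b). The sets
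\[
E_k=\bigcup_{n\in I_k}\big((n-1)/N_k,\ n/N_k\big]\subset[0,1]
\]
have Lebesgue measure at least $\delta$. So the same is true of $E_\infty=\limsup_kE_k\subset[1/2,1]$, which is therefore uncountable. For each $c\in E_\infty$ there are $n_k\in I_k$, for infinitely many $k$, with $n_k/N_k\to c$. By $(*)$ and (\ref{lap}), the Laplace transform of some $f_r$ vanishes at $c$. There are only countably many $r$, so one of these transforms has uncountably many zeros in $[1/2,1]$. It is analytic in the right half-plane, so it vanishes identically, and $f_r\equiv0$. Lemma \ref{odd}(b) now gives $\beta_{n_k}\to0$, contrary to (\ref{betapos}). $\square$

\subsection*{Proof of Theorem \ref{main}}
For each $n$, the quantities $\Delta_n^*$ and $D_n$ are non-random Borel functions of the weight vector. If $V_n=0$, both equal $1/2$, so such vectors do not affect Lemma \ref{det}. We shall also use the standard fact that a numerical sequence $z_n$ tends to $0$ along a set of density one if and only if $\{n:|z_n|>\ep\}$ has density zero for every $\ep>0$.

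Applying Lemma \ref{det} to each realization of the weights gives the almost sure versions of (a), of (c), and of (b) under (i) or (ii). If $D_n\to0$ in probability along a set $I$, then so does $\Delta_n^*$, by Lemma \ref{det}(a) and passage to almost surely convergent subsequences.

Conversely, let $\Delta_n^*\to0$ in probability along $I$. Choose $\ep_n\to0$ such that $P_v(\Delta_n^*>\ep_n)\to0$ along $I$. For $\ep>0$, put $I_\ep=\{n\in I:P_v(D_n>\ep)>\ep\}$. For every large $n\in I_\ep$, some weight vector satisfies both $\Delta_n^*\le\ep_n$ and $D_n>\ep$. So $I_\ep$ is finite or exceptional. By Lemma \ref{det}(b) it has density zero, and it is finite under (i) or (ii). This proves the corresponding versions in probability.

It remains to prove (b) under (iii). Let $\Delta_n^*\to0$ in either mode, and hence in probability. We show that $X$ is balanced, so that case (i) applies. As above, (iii) allows us to select non-random weights with $\Delta_n^*\to0$ and $\|G_n-\Phi\|>\delta$ for all large $n$. For these weights, $D_n\to0$ along a set $I$ of density one. By Lemma \ref{scale}(b), $\min(\kappa_n,\beta_n)\to0$ along $I$, and then $\beta_n\to0$ along $I$ by Lemma \ref{scale}(a). For every large $n$ there is an $n'\in I\cap[n/2,n]$, and the definition of $\beta_n$ gives $\beta_n\le2\beta_{n'}$. Thus $\beta_n\to0$ along all integers, and $X$ is balanced by Lemma \ref{scale}(c). $\square$

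\subsection*{Proof of Theorem \ref{sharp}}
Let $\theta=\frac12\log2$. Let $N$ be a Poisson$(\theta)$ variable conditioned to be positive, and let $\epsilon$ be an independent fair sign. We first construct a law $G\ne\Phi$, with mean $0$ and variance $1$, such that
\begin{equation}\label{fixed}
\epsilon\,(A_1+\cdots+A_N)/\sqrt N\ \stackrel d=\ Z
\end{equation}
when the $A_j$ are i.i.d. with law $G$ and independent of $(\epsilon,N)$.

Let $\phi$ be the standard normal density. Let $\mathcal U$ be the set of continuous functions $u$ with $\|u\|\le1/2$ and $Eu(Z)=0$; it is complete in the supremum norm. If the $A_i$ have density $(1+u)\phi$, then $(A_1+\cdots+A_j)/\sqrt j$ has density $(1+\mathcal C_ju)\phi$, where
\[
(\mathcal C_ju)(x)=E\prod_{i=1}^j\big(1+u(Z_i-\bar Z_j+x/\sqrt j)\big)-1 .
\]
Here $Z_1,\ldots,Z_j$ are independent standard normal variables with average $\bar Z_j$. For $u,u'\in\mathcal U$ we have $E(\mathcal C_ju)(Z)=0$ and $\|\mathcal C_ju-\mathcal C_ju'\|\le j(3/2)^{j-1}\|u-u'\|$. Fix an odd continuous $g\not\equiv0$ with $\|g\|\le0.1$ and $E[Zg(Z)]=0$. With a subscript $e$ denoting the even part of a function, define
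\[
\Psi u=g-\sum_{j\ge2}\frac{\theta^{j-1}}{j!}(\mathcal C_ju)_e .
\]
The Lipschitz constant of $\Psi$ is at most $e^{3\theta/2}-1=2^{3/4}-1<0.7$, and $\Psi0=g$. So $\Psi$ is a contraction of $\mathcal U$ into itself. Let $u$ be its fixed point, and let $G$ have density $(1+u)\phi$. The odd part of $u$ is $g$, so $G\ne\Phi$ and $G$ has mean $0$. The even part of the equation $u=\Psi u$ reads $\sum_{j\ge1}(\theta^j/j!)(\mathcal C_ju)_e=0$, which is (\ref{fixed}). Comparing second moments in (\ref{fixed}) shows that $G$ has variance $1$.

Next we construct $X$. Put $n_k=2^{k^2}$. Choose numbers $y_{k,l}$, $1\le l\le k$, in the order
\[
y_{1,1}<y_{2,2}<y_{2,1}<y_{3,3}<y_{3,2}<y_{3,1}<\cdots,
\]
so that $y_{1,1}=2$ and each later $y_{k,l}$ is $n_k$ times its predecessor. Let $\sigma_1=\sigma_2=1$ and $\sigma_l=-1$ for $l\ge3$. Let $P(X=\sigma_ly_{k,l})=\theta/n_k$, and put the remaining mass at $0$. Then $EX^2=\infty$.

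Consider a sample of size $n_k$, as $k\to\infty$. With probability tending to $1$, no $|X_j|$ exceeds $y_{k,1}$. The numbers of observations equal to $\sigma_ly_{k,l}$, $l=1,2,\ldots$, converge jointly in law to independent Poisson$(\theta)$ variables. Let $l^*$ be the first $l$ for which this number is positive. In the limit, that number is distributed as $N$ and is independent of $l^*$, and $P(l^*\le2)=1-e^{-2\theta}=1/2$. All smaller observations together contribute at most $1/n_k$ to $\sum\eta_j^2$. So $U_{n_k}$ converges in law to the left side of (\ref{fixed}).

Choose non-random positive weights with $G_{n_k}\Rightarrow G$, and with $G_n\Rightarrow\Phi$ along the other integers. Typical realizations of i.i.d. samples from these laws, shifted to be positive, will do. By Lemmas \ref{couple} and \ref{det}(a), $\Delta_n^*\to0$ along all integers. However, $n_kh_j(y_{k,1})\to\theta$ for $j=2,3$, so $\liminf\beta_{n_k}\ge\theta e^{-\theta}$. Lemma \ref{scale} then gives $\liminf L_{n_k}>0$. Since $G\ne\Phi$, we conclude that $\liminf D_{n_k}>0$. $\square$

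\subsection*{Proof of Corollary \ref{cor1}}
It suffices to prove each statement for non-random weights along an arbitrary infinite set of integers. The versions in probability then follow by passing to almost surely convergent subsequences. Parts (a) and (b) follow from Lemmas \ref{scale}(c), \ref{finite} and \ref{lind}.

For (c), assume that $EX=0$ and $EX^2=1$, and put $W_n=\sum_ib_iX_i/\sqrt n$. Then $EW_n^2=1$. The $W_n^2$ are uniformly integrable, as is seen by splitting $X$ into a bounded centered part and a part of small variance. We have $T^{**}_{m_n}=\sqrt{m_n}V_nW_n/S^*_{m_n}$.

If $m_nV_n^2$ is bounded, then $\max_iv_i^{(n)}/m_n\le V_n+1/n\to0$. The weak law for weighted averages then gives $S^{*2}_{m_n}\to1$ in probability. Together with (b), this proves sufficiency.

Conversely, let $T^{**}_{m_n}\dto Z$. Then $P(S^*_{m_n}=0)\to0$. Since $ES^{*2}_{m_n}\le1$, the sequence $\sqrt{m_n}V_nW_n$ is tight. No subsequence of $W_n$ tends to $0$ in probability, so $m_nV_n^2$ is bounded. Hence $S^{*2}_{m_n}\to1$ in probability and $\sqrt{m_n}V_nW_n\dto Z$. Uniform integrability gives $m_nV_n^2\to1$. Thus $W_n\dto Z$, and $M_n\to0$ by (b). $\square$

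\subsection*{Proof of Corollary \ref{cor2}}
Almost surely, $V_n>0$ for all large $n$ and $x^2$ is uniformly integrable under the $G_n$. Since
\[
L_n\le K^3\kappa_n+\int_{|x|>K}x^2dG_n ,
\]
we have $L_n\to0$ a.s. when $X\in DAN$. So $D_n\to0$ a.s. for each of the listed classes of $X$, and Lemma \ref{det}(a) gives sufficiency.

For necessity we may assume that $X$ is not normal and $G\ne\Phi$. Then (iii) holds, and Theorem \ref{main}(b) gives $D_n\to0$ in probability. If $G^s\neq\Phi$, this forces $L_n\to0$ in probability, hence $\kappa_n\to0$ and $X\in DAN$. If $G^s=\Phi$, it forces $\min(\kappa_n,\beta_n)\to0$, hence $\beta_n\to0$ and $X$ is balanced. Both conclusions use Lemma \ref{scale}. $\square$

\medskip
For Efron's scheme we need one more lemma. Write $w_i=w_i^{(n)}$ and $m=m_n$, and let $\Pi_n$ be a Poisson variable with mean $\lambda_n$.

\begin{lemma}\label{mult}
If $m_n\to\infty$, then, a.s.-$P_w$,
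\begin{equation}\label{w}
\sumn(w_i-\lambda_n)^2\sim m,\qquad\sumn(w_i-\lambda_n)^4\sim m(1+3\lambda_n),
\end{equation}
and $\sup_t\big|n^{-1}\#\{i:w_i\le t\}-P(\Pi_n\le t)\big|\to0$.
\end{lemma}

\subsection*{Proof of Lemma \ref{mult}}
We give summable bounds on the probabilities of deviation, so that the Borel--Cantelli lemma applies whatever the joint law of the rows.

First consider the $n$ with $m\le n^{1/3}$. The probability that at least four of the $m$ draws repeat an earlier index is at most $m^4(m/n)^4\le n^{-4/3}$. Outside this event, at least $m-6$ of the $w_i$ equal $1$, at most three lie in $\{2,3,4\}$, and none is larger. As $\lambda_n\to0$ along these $n$, all three claims follow.

Now let $m>n^{1/3}$. Split the indices into two blocks, each of some size $k\le\lceil n/2\rceil$. With respect to $k$ independent copies of $\Pi_n$, the weights in one block have at $(j_1,\ldots,j_k)$ the density
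\[
\frac{P\big(\mathrm{Poisson}((n-k)\lambda_n)=m-\sum j_i\big)}{P(\mathrm{Poisson}(m)=m)} .
\]
Since $(n-k)\lambda_n\ge m/3$, Stirling's formula bounds this by an absolute constant. So it suffices to bound the deviations within each block for independent Poisson variables. For the last claim this is done by the Dvoretzky--Kiefer--Wolfowitz inequality.

For $q=2,4$, let $R=(\Pi_n-\lambda_n)^q/E(\Pi_n-\lambda_n)^q$. For each even $p\ge2$, the moment $E(\Pi_n-\lambda_n)^p$ is comparable to $\lambda_n+\lambda_n^{p/2}$. Hence $ER^p\le C_p\max(1,\lambda_n^{1-p})$. Rosenthal's inequality for independent copies $R_i$ of $R$ gives
\[
E\Big|\frac1n\sum_{i\le k}(R_i-1)\Big|^8\le C\big(\min(m,n)^{-7}+\min(m,n)^{-4}\big)\le2Cn^{-4/3}.
\]
As $nE(\Pi_n-\lambda_n)^2=m$ and $nE(\Pi_n-\lambda_n)^4=m(1+3\lambda_n)$, this proves (\ref{w}). $\square$

\subsection*{Proof of Theorem \ref{efron1}}
Fix a realization of the weights that satisfies the conclusions of Lemma \ref{mult}. Then $mV_n^2\to1$, and $b_i=\theta_n(w_i-\lambda_n)/\sqrt{\lambda_n}$ with $\theta_n\to1$. We show that $\Delta_n^*\to0$ if and only if $\Lambda_n\to0$, along any subsequence on which $\lambda_n\to\lambda\in[0,\infty]$. The equivalence of the three statements then follows by passing to subsequences.

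If $\lambda=\infty$, then $\Lambda_n\le\lambda_n^{-1/2}\to0$. Also $G_n\Rightarrow\Phi$ by Lemma \ref{mult}, so $\Delta_n^*\to0$ by Lemma \ref{det}(a).

Let $\lambda<\infty$. For all real $u$ and $y$,
\[
\omega(u)\omega(y)\le\omega(uy)\le(u^2+u^4)\omega(y),\qquad\omega(u)\ge u^2/4-|u|/16 .
\]
Since $\sum_i|w_i-\lambda_n|\le2m$, these inequalities and (\ref{w}) show that the ratio of $L_n$ to $mE\omega(Y_n/\sqrt{\lambda_n})=\Lambda_n$ is eventually bounded away from $0$ and $\infty$. So $\Lambda_n\to0$ implies $\Delta_n^*\to0$, by Lemma \ref{det}(a). If $EX^2<\infty$, then $\Lambda_n=\gamma_n(m^{-1/2})\to0$ by (\ref{gamma}), and both statements hold. Let $EX^2=\infty$. The $G_n$ converge to the point mass at $0$ if $\lambda=0$, and to a standardized Poisson law otherwise. Neither limit satisfies the conclusion of Lemma \ref{struct}(a). Hence $\Delta_n^*\to0$ forces $L_n\to0$, and so $\Lambda_n\to0$.

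It remains to verify (\ref{ell}) for bounded $\lambda_n$. We have $\Lambda_n\ge\min(1,\lambda_n^{-1/2})\kappa_n$, so $\Lambda_n\to0$ implies $X\in DAN$. For $X\in DAN$ the function $\ell$ is slowly varying, and $x_n^2\sim n\ell(x_n)$ by Lemma \ref{scale}. Now $\Lambda_n\to0$ if and only if, for every small $\ep>0$,
\[
nE\big[Y_n^2;\,|Y_n|\le\ep\sqrt{\lambda_n}\,\big]=n\,\ell\big(\ep\sqrt{\lambda_n}\,x_n\big)/x_n^2\longrightarrow1 .
\]
Since $\sqrt{\lambda_n}\,x_n=\sqrt m\,x_n/\sqrt n\to\infty$, slow variation reduces this to (\ref{ell}). $\square$

\subsection*{Proof of Theorem \ref{efron2}}
With $Q_n^2=mS_{m_n}^{*2}=\sum w_iX_i^2-(\sum w_iX_i)^2/m$, we have
\begin{equation}\label{T2}
T^{**}_{m_n}=\Big(\sumn w_iX_i-\lambda_n\sumn X_i\Big)\Big/Q_n .
\end{equation}

(a) Fix a realization as in Lemma \ref{mult} and a subsequence on which $\lambda_n\to\lambda\in[0,\infty]$. If $X\in DAN$, we may assume that $EX=0$.

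Suppose first that $\lambda=\infty$, or that $0<\lambda<\infty$ and $X\in DAN$. Then $\Lambda_n\le\kappa_n/\sqrt{\lambda_n}\to0$, so $T^*_{m_n}\dto Z$ by the preceding proof. On $\{S_n>0\}$,
\[
\frac{S^{*2}_{m_n}}{S_n^2}=1+\sqrt nV_n\sumn b_i\xi_i^2-V_n^2\,(T^*_{m_n})^2 .
\]
The last term tends to $0$ in probability, since $V_n^2\sim1/m$. By exchangeability and (\ref{perm}), the second moment of the middle term is at most $(1+o(1))\lambda_n^{-1}E\max_i\xi_i^2$. This tends to $0$; for finite $\lambda$ use Lemma \ref{scale} and (\ref{center}). So $S^*_{m_n}/S_n\to1$ in probability. As $mV_n^2\to1$, it follows that $T^{**}_{m_n}\dto Z$.

Now let $\lambda=0$ and $X\in DAN$. We use the following classical facts for centered $X\in DAN$ (cf. \cite[XVII.5]{Feller}): the sequence $x_k$ is regularly varying with index $1/2$, $\sum_{j\le k}X_j/x_k\dto Z$, and $kEY_k\to0$. Let $J=\{i:w_i\ge1\}$. By (\ref{w}), $\sum_iw_i(w_i-1)=o(m)$. Hence
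\[
\sum_{i\in J}(w_i-1)\le\sum_{i\in J}(w_i-1)^2=o(m),\qquad\#J\sim m .
\]
With probability tending to $1$, $X_i=x_mY_{i,m}$ for all $i\in J$. The mean and the variance of $\sum_{J}(w_i-1)Y_{i,m}$ tend to $0$, and so does the mean of $\sum_J(w_i-1)Y_{i,m}^2$. Together with Lemma \ref{scale}(a), this gives
\[
\sumn w_iX_i/x_m\dto Z,\qquad\sumn w_iX_i^2/x_m^2\to1\ \text{ in probability}.
\]
In particular $Q_n/x_m\to1$ in probability. By Potter's bound, $x_n/x_m=O(\lambda_n^{-3/4})$, so $\lambda_n\sum_iX_i/x_m=O_P(\lambda_n^{1/4})$. The claim follows from (\ref{T2}).

(b) Suppose that $X\notin DAN$. By Lemma \ref{scale}, there are an $\ep\in(0,1)$ and a subsequence along which $nP(|X|>\ep x_n)\ge\ep$. Thinning it, we may assume that $\lambda_n\to\lambda\in(0,\infty)$ and $\Delta_n^{**}\to0$ a.s. Fix a realization for which this convergence and the conclusions of Lemma \ref{mult} hold. The set $J_0=\{i:w_i=0\}$ has $(e^{-\lambda}+o(1))n$ elements, and $Q_n$ does not depend on the $X_i$ with $i\in J_0$.

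We have $P(\max_i|X_i|\le x_n)\ge(1-1/n)^n\ge1/4$ and $E\sum_iw_iY_{i,n}^2=\lambda_n$. Also $P(Q_n=0)\to0$, because the number of non-zero weights tends to infinity. By Markov's inequality,
\[
\liminf P\big(0<Q_n\le\sqrt{8\lambda_n}\,x_n\big)\ge1/8 .
\]
Let $T'$ be obtained from $T^{**}_{m_n}$ by replacing the $X_i$, $i\in J_0$, with independent copies $X_i'$. By (\ref{T2}),
\[
T^{**}_{m_n}-T'=\lambda_n\sum_{i\in J_0}(X_i'-X_i)\big/Q_n .
\]
For large $n$, each of the independent symmetric variables $X_i'-X_i$ exceeds $\ep x_n/2$ in absolute value with probability at least $\ep/(2n)$. Put $c=\ep e^{-\lambda}/2$. For each fixed $j$, at least $j$ of them do so with probability at least $e^{-c}c^j/j!-o(1)$. Given absolute values with this property, symmetry shows that the sum is at least $j\ep x_n/2$ with probability at least $2^{-j-1}$. Since $T^{**}_{m_n}$ and $T'$ both converge in law to $Z$, there is a $c'>0$, not depending on $j$, such that
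\[
\frac{e^{-c}c^j}{2^{j+4}j!}\le\liminf P(T^{**}_{m_n}-T'\ge c'j)\le2P(|Z|\ge c'j/2)\qquad\text{for all }j\ge1 .
\]
This is false for large $j$. Hence $X\in DAN$. $\square$

\begin{thebibliography}{99}

\bibitem{AG} \textsc{Arcones, M. A. and Gin\'e, E.} (1989). The bootstrap of the mean with arbitrary bootstrap sample size. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{25}, 457--481.

\bibitem{BCM} \textsc{del Barrio, E., Cuesta-Albertos, J. A. and Matr\'an, C.} (2002). Asymptotic stability of the bootstrap sample mean. \textit{Stochastic Processes and their Applications} \textbf{97}, 289--306.

\bibitem{BF} \textsc{Bickel, P. J. and Freedman, D. A.} (1981). Some asymptotic theory for the bootstrap. \textit{Annals of Statistics} \textbf{9}, 1196--1217.

\bibitem{CMN} \textsc{Cs\"org\H{o}, M., Martsynyuk, Yu. V. and Nasari, M. M.} (2012). Another look at bootstrapping the Student $t$-statistic. arXiv:1209.4089.

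\bibitem{CN} \textsc{Cs\"org\H{o}, M. and Nasari, M. M.} (2013). Bootstrapped pivots for sample and population means and distribution functions. arXiv:1307.5476.

\bibitem{Feller} \textsc{Feller, W.} (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.

\bibitem{FJT} \textsc{Fuchs, A., Joffe, A. and Teugels, J.} (2002). Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. \textit{Theory of Probability and Its Applications} \textbf{46}, 243--255.

\bibitem{GGM} \textsc{Gin\'e, E., G\"otze, F. and Mason, D. M.} (1997). When is the Student $t$-statistic asymptotically standard normal? \textit{Annals of Probability} \textbf{25}, 1514--1531.

\bibitem{GK} \textsc{Gnedenko, B. V. and Kolmogorov, A. N.} (1954). \textit{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, Cambridge, Mass.

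\bibitem{Hajek} \textsc{H\'ajek, J.} (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \textit{Annals of Mathematical Statistics} \textbf{32}, 506--523.

\bibitem{JP} \textsc{Janssen, A. and Pauls, T.} (2003). How do bootstrap and permutation tests work? \textit{Annals of Statistics} \textbf{31}, 768--806.

\bibitem{LLSSX} \textsc{Li, X., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y.} (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

\bibitem{MN} \textsc{Mason, D. M. and Newton, M. A.} (1992). A rank statistics approach to the consistency of a general bootstrap. \textit{Annals of Statistics} \textbf{20}, 1611--1624.

\bibitem{MS} \textsc{Mason, D. M. and Shao, Q.-M.} (2001). Bootstrapping the Student $t$-statistic. \textit{Annals of Probability} \textbf{29}, 1435--1450.

\bibitem{MZ} \textsc{Mason, D. M. and Zinn, J.} (2005). When does a randomly weighted self-normalized sum converge in distribution? \textit{Electronic Communications in Probability} \textbf{10}, 70--81.

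\bibitem{OBrien} \textsc{O'Brien, G. L.} (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \textit{Journal of Applied Probability} \textbf{17}, 539--545.

\bibitem{PS} \textsc{Peligrad, M. and Sang, H.} (2011). Central limit theorem for linear processes with infinite variance. arXiv:1105.6129.

\end{thebibliography}
\end{document}
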